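\documentclass{article}
\usepackage[margin=1.5in]{geometry}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\dpp}{\mathsf{DP}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Predictive matching for multivariate location-scale families by a Gram matrix argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Tokdar and Martin: under the independence Jeffreys prior, all absolutely continuous, rotation-invariant, location-scale families on $\RR^p$ assign the same explicit marginal likelihood to $p+1$ affinely independent observations. The proof applies the invariance of the prior under $\Sigma \mapsto a\Sigma a^\top$ twice. Taking $a$ from the observed data gives the form of the marginal likelihood, and taking $a$ from the standardized data gives its constant. No exterior products, QR Jacobian or integration over the orthogonal group are needed. The formula is obtained at every nondegenerate sample, under the original hypotheses.
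\end{abstract}

\section{Introduction}
\label{S:intro}

Objective Bayesian model comparison often places the same improper prior on parameters shared by two models. A standard justification is \emph{predictive matching}: a sample just large enough to identify the shared parameters should yield a Bayes factor of one \citep{bayarri2012}. \citet{berger1998} established this property for univariate location-scale models, as part of a general study of group-invariant problems, and \citet{berger2001} used it to calibrate tests against nonparametric alternatives. \citet[][Theorem~3]{tokdar2021} proved a multivariate version, which is the main theoretical result behind their test of normality against Dirichlet process mixtures. Our aim is to prove their theorem by simpler means.

The difficulty in dimension $p \ge 2$ is that a location vector and a triangular scale matrix have $p(p+3)/2$ coordinates, fewer than the $p(p+1)$ coordinates of a sample of size $p+1$. An integral over the parameters therefore cannot be turned directly into an integral over the standardized sample. Tokdar and Martin supply the missing coordinates by integrating over the orthogonal group. This takes three nonlinear matrix substitutions, handled with exterior products, together with the formula for the volume of that group.

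In contrast, we leave the parameter space as it is. A familiar invariance argument \citep[e.g.,][]{kamiya2014} determines the marginal likelihood up to a factor that might depend on the model. We find this factor by integrating over the \emph{data} against a function of their Gram matrix. The model then drops out by the same invariance, leaving a product of one-dimensional gamma integrals.

Section~\ref{S:matching} states the theorem, explains the idea, deduces predictive matching for the test of normality, and compares the argument with earlier ones. The full proof is in Appendix~\ref{A:proofs}. It relies on no result from the works cited above.

\section{Predictive matching under the independence Jeffreys prior}
\label{S:matching}

\subsection{Formalization of the problem}
\label{SS:setup}

Write $\TT_p$ for the lower-triangular $p\times p$ matrices whose diagonal is positive. The prior on $(\mu,\sigma) \in \RR^p\times\TT_p$ is
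\[
d\pi_L(\mu,\sigma) = \prod_{j=1}^p \sigma_{jj}^{-j}\,d\mu\,d\sigma,
\]
the product of Lebesgue measure and left Haar measure on $\TT_p$. Let $\nu$ be the measure that the second factor induces on the positive definite matrix $\Sigma=\sigma\sigma^\top$. This is Jeffreys' prior for a covariance matrix, and it has the classical invariance property
\begin{equation}
\label{eq:inv}
\int \varphi(a\Sigma a^\top)\,d\nu(\Sigma) = \int \varphi(\Sigma)\,d\nu(\Sigma)
\end{equation}
for all nonsingular $a$ and Borel $\varphi\ge0$. Lemma~\ref{lem:inv} in Appendix~\ref{A:proofs} verifies this.

Let $F^\star$ be a random probability measure on $\RR^p$, and let $\Pi_{\mu,\sigma}$ be the law of its image under $u\mapsto\mu+\sigma u$. Following \citet{tokdar2021}, we call $\{\Pi_{\mu,\sigma}\}$ a \emph{location-scale family}. It is \emph{rotation-invariant} if, for each orthogonal matrix $\eta$, the image of $F^\star$ under $u\mapsto\eta u$ has the law of $F^\star$. It is \emph{absolutely continuous} if $F^\star$ almost surely has a Lebesgue density $f$, which as usual is taken jointly measurable in $F^\star$ and its argument. Under $\Pi=\int\Pi_{\mu,\sigma}\,d\pi_L(\mu,\sigma)$, the marginal likelihood of $n$ conditionally independent observations is
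\begin{equation}
\label{eq:marginal}
m_{\Pi,n}(x_1,\ldots,x_n) = \int (\det\sigma)^{-n}\,\E\Bigl\{\prod_{i=1}^n f\bigl(\sigma^{-1}(x_i-\mu)\bigr)\Bigr\}\,d\pi_L(\mu,\sigma),
\end{equation}
where $\E$ averages over $F^\star$.

\subsection{Marginal likelihood of a minimal sample}
\label{SS:main}

Let $\Gamma_p$ denote the multivariate gamma function, so that $\Gamma_p(p/2)=\pi^{p(p-1)/4}\prod_{k=1}^p\Gamma(k/2)$.

\begin{theorem}[Tokdar and Martin]
\label{thm:main}
Suppose the location-scale family $\{\Pi_{\mu,\sigma}\}$ is absolutely continuous and rotation-invariant. Given $x_1,\ldots,x_{p+1}\in\RR^p$, let $\tilde x$ be the matrix with columns $x_j-x_{p+1}$, $j=1,\ldots,p$. Whenever $\tilde x$ is nonsingular,
\begin{equation}
\label{eq:main}
m_{\Pi,p+1}(x_1,\ldots,x_{p+1}) = c_p^{-1}|\det\tilde x|^{-p}, \qquad c_p=\frac{2^p\pi^{p^2/2}}{\Gamma_p(p/2)}.
\end{equation}
\end{theorem}

For $p=1$ the right side is $1/(2|x_1-x_2|)$, the formula of \citet{berger1998}.

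\subsection{Understanding the theorem through the Gram matrix}
\label{SS:gram}

Let $Z$ be the matrix of differences formed from $p+1$ draws from $F^\star$. The observed differences are then $Y=\sigma Z$. By rotation invariance, we may replace $\sigma$ with the symmetric root $\Sigma^{1/2}$ without changing the law of $Y$. The Gram matrix of the data becomes
\[
Y^\top Y = Z^\top\Sigma Z.
\]
Now hold $Z$ fixed and let $\Sigma$ vary according to $\nu$. By \eqref{eq:inv} with $a=Z^\top$, the Gram matrix is also distributed according to $\nu$, whatever the nonsingular $Z$ may be. Its predictive distribution thus carries no information about $F^\star$. In Appendix~\ref{A:proofs} this observation becomes the single calculation \eqref{eq:swap}.

\subsection{Normal null and Dirichlet process mixture alternative}
\label{SS:dpm}

The null model of \citet{tokdar2021} is the family generated by the nonrandom measure $F^\star=\nm(0,I_p)$. For their alternative, fix $\alpha>0$ and $\omega_1,\omega_2>(p-1)/2$. Consider pairs $(u,v)$ with $u\in\RR^p$ and with $v$ and $I_p-v$ positive definite, and let $\Psi$ be the distribution with density proportional to
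\[
(\det v)^{\omega_1-(p+1)/2}\,\{\det(I_p-v)\}^{\omega_2-(p+1)/2}\,\nm(u\mid0,I_p-v).
\]
The alternative is the family generated by $F^\star=\int\nm(u,v)\,d\bar\Psi(u,v)$, where $\bar\Psi\sim\dpp(\alpha,\Psi)$ is a Dirichlet process. Their Theorem~4 follows from Theorem~\ref{thm:main} by the same check that they make, which we include for completeness.

\begin{theorem}[Tokdar and Martin]
\label{thm:match}
With the prior $\pi_L$ under both hypotheses, the null and alternative predictive distributions of $p+1$ observations coincide.
\end{theorem}

\begin{proof}
Both families are absolutely continuous, and the null is rotation-invariant. For orthogonal $\eta$, the linear isometry $(u,v)\mapsto(\eta u,\eta v\eta^\top)$ preserves the density of $\Psi$. It therefore preserves $\Psi$, and with it the law of $\bar\Psi$. Applying this map to $\bar\Psi$ replaces $F^\star$ by its image under $\eta$, so the alternative is rotation-invariant too. Hence both predictive densities equal \eqref{eq:main} outside the Lebesgue null set $\{\det\tilde x=0\}$.
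\end{proof}

\subsection{Comparison with earlier arguments}
\label{SS:compare}

The proof of \citet{tokdar2021} uses (i) the Jacobian of inversion on $\TT_p$; (ii) Haar measure on the orthogonal group, written as an exterior form with total mass $c_p$; (iii) the Jacobian of the orthogonal-triangular factorization; and (iv) a nonlinear substitution from the enlarged parameter to the $p+1$ standardized points. They refer to \citet[][Chap.~2]{muirhead1982} for this calculus. Our proof uses none of the four. Its only nonlinear substitution is $\Sigma=\sigma\sigma^\top$, which identifies $\nu$ as Jeffreys' prior and has a triangular Jacobian matrix. The value of $c_p$ is computed along the way.

The general theorem of \citet{berger1998} expresses a Bayes factor under the right Haar prior as the likelihood ratio of a maximal invariant. For $p\ge2$ it does not give Theorem~\ref{thm:main} directly: the triangular affine group is not transitive on nondegenerate samples of size $p+1$, and $\pi_L$ is not its right Haar measure. One can apply that theory to the full affine group in place of (iv), but the prior and its constant must still be carried over to the larger group, which is the purpose of (i)--(iii). Likewise, \citet[][Theorem~4.1]{kamiya2014} finds marginal densities in invariant models up to a constant, and Step~2 of our proof is a substitution of the same kind. His evaluation of a related constant, in Section~5.1 of that paper, again uses (ii) and (iii).

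Two further ingredients of our proof are classical. Evaluating a double integral in both orders is the device used to prove uniqueness of Haar measure \citep[][Sec.~60]{halmos1950}. Fixing a constant with a Gaussian weight is also standard, and our last integral is the usual evaluation of the multivariate gamma integral \citep[][Chap.~2]{muirhead1982}. What we add is to put the weight on the Gram matrix, so that \eqref{eq:inv} alone removes the model.

\section{Concluding remarks}
\label{S:discuss}

The model enters the proof only through the two properties \eqref{eq:g} of the density of the standardized differences. Conditional independence is therefore inessential. Formula \eqref{eq:main} continues to hold when the standardized sample has any joint density $q$ that is unchanged by applying one orthogonal matrix to all $p+1$ points. One takes $g(z)=\int q(u+z_1,\ldots,u+z_p,u)\,du$ in Step~1 and leaves the other steps as they are.

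\section*{Appendix}
\appendix

\section{Proofs}
\label{A:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All integrands are nonnegative, so Tonelli's theorem justifies each exchange of integrals, with values in $[0,\infty]$. Integrals in $y$ and $z$ are over the nonsingular $p\times p$ matrices, whose complement is Lebesgue null.

\medskip
\noindent\emph{Step 1: removing the location.} For $z$ with columns $z_1,\ldots,z_p$, put
\[
g(z)=\E\int_{\RR^p} f(u)\prod_{j=1}^p f(u+z_j)\,du.
\]
Then
\begin{equation}
\label{eq:g}
\int g(z)\,dz=1, \qquad g(\eta z)=g(z)\quad\text{for every $z$ and every orthogonal $\eta$.}
\end{equation}
For the first identity, integrate over the $z_j$ before $u$. For the second, note that altering $f$ on a null set does not change the $u$-integral, so each value $g(z)$ depends only on the law of $F^\star$. Substituting $\eta u$ for $u$ turns $g(\eta z)$ into the expression for $g(z)$ with $f(\eta\,\cdot)$ in place of $f$, and $f(\eta\,\cdot)$ is the density of a random measure with that same law.

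The substitution $u=\sigma^{-1}(x_{p+1}-\mu)$, $d\mu=(\det\sigma)\,du$, in \eqref{eq:marginal} gives $m_{\Pi,p+1}(x_1,\ldots,x_{p+1})=h(\tilde x)$, where
\begin{equation}
\label{eq:h}
h(y)=\int(\det\Sigma)^{-p/2}\,g(\sigma^{-1}y)\,d\nu(\Sigma).
\end{equation}
By \eqref{eq:g}, the Cholesky factor $\sigma$ may be replaced here by any $b$ with $bb^\top=\Sigma$, because $b^{-1}\sigma$ is orthogonal.

\medskip
\noindent\emph{Step 2: the form.} Let $y$ be nonsingular. By \eqref{eq:inv} we may replace $\Sigma$ in the integrand of \eqref{eq:h} by $y\Sigma y^\top$, for which we take $b=y\sigma$. Since $b^{-1}y=\sigma^{-1}$, this gives
\begin{equation}
\label{eq:form}
h(y)=|\det y|^{-p}\,h(I_p).
\end{equation}

\medskip
\noindent\emph{Step 3: the constant.} Let $w(\Sigma)=(\det\Sigma)^{p/2}e^{-\pi\tr\Sigma}$. By \eqref{eq:form}, $h(y)\,w(y^\top y)$ is $h(I_p)$ times the probability density $\exp(-\pi\sum_{i,j}y_{ij}^2)$. Take $b=\Sigma^{1/2}$ in \eqref{eq:h} and, for fixed $\Sigma$, substitute $y=\Sigma^{1/2}z$, $dy=(\det\Sigma)^{p/2}\,dz$. Then
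\begin{equation}
\label{eq:swap}
\begin{split}
h(I_p)&=\int h(y)\,w(y^\top y)\,dy\\
&=\int g(z)\Bigl\{\int w(z^\top\Sigma z)\,d\nu(\Sigma)\Bigr\}\,dz
=\int w(\Sigma)\,d\nu(\Sigma),
\end{split}
\end{equation}
where the last equality uses \eqref{eq:inv} with $a=z^\top$, and $\int g=1$. In the coordinates $\sigma_{ij}$ the last integral factors, and each off-diagonal entry contributes $\int_{\RR}e^{-\pi t^2}dt=1$. Thus
\[
h(I_p)=\prod_{j=1}^p\int_0^\infty t^{p-j}e^{-\pi t^2}\,dt
=\prod_{k=1}^p\frac{\Gamma(k/2)}{2\pi^{k/2}}
=\frac{\Gamma_p(p/2)}{2^p\pi^{p^2/2}}=c_p^{-1}.
\]
Now \eqref{eq:form} with $y=\tilde x$ is \eqref{eq:main}.
\end{proof}

\begin{lemma}
\label{lem:inv}
We have $d\nu(\Sigma)=2^{-p}(\det\Sigma)^{-(p+1)/2}\,d\Sigma$, where $d\Sigma=\prod_{i\ge j}d\Sigma_{ij}$, and \eqref{eq:inv} holds.
\end{lemma}

\begin{proof}
For $i\ge j$ we have $\Sigma_{ij}=\sum_{k\le j}\sigma_{ik}\sigma_{jk}$. List these entries column by column, each column from the top. The Jacobian matrix of the bijection $\sigma\mapsto\Sigma$ is then triangular, with diagonal entry $2\sigma_{jj}$ when $i=j$ and $\sigma_{jj}$ when $i>j$. So $d\Sigma=2^p\prod_j\sigma_{jj}^{p+1-j}\,d\sigma$, which gives the formula for $\nu$.

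In view of this formula, \eqref{eq:inv} holds if the linear map $\Sigma\mapsto a\Sigma a^\top$ on symmetric matrices multiplies volume by $|\det a|^{p+1}$. By the singular value decomposition, it suffices to check this for orthogonal $a$ and for positive diagonal $a$. In the first case the map preserves the Euclidean norm $(\tr\Sigma^2)^{1/2}$, and hence volume. In the second its determinant is $\prod_{i\ge j}a_{ii}a_{jj}=(\det a)^{p+1}$.
\end{proof}

\end{document}
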